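\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\OO}{\Omega_{d,\epsilon}}
\newcommand{\mumi}{\mu^{\mathrm{mi}}_{d,\epsilon}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Entropy Theorem\\ for Microcanonical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bruna and Mallat on maximum entropy
microcanonical models. This theorem expresses the entropy through the Jacobian
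of the energy vector, locates the zeros of the resulting density of states, and
establishes the existence of an entropy rate. The entropy formula needs only a
rank computation, and the rate follows from one volume inequality. Positivity is
obtained by local modifications of a signal. It holds outside a shell of width
$O(d^{-1})$ for $d$ sites in dimension $\ell$, instead of $O(d^{-1/\ell})$.

Read literally, the original statement fails in three places, which concern one
quantifier and two constants. We give a counterexample for each and prove the
corrected statement. We also show that its H\"older hypothesis can be removed.
\end{abstract}

\section{Introduction}

Measuring the set of signals which share a few prescribed statistics is a basic
question of statistical mechanics, which reappears in texture modeling. A signal
$x$ is defined on $d$ sites of an $\ell$-dimensional grid, and its statistics are
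collected in an energy vector $\Phi_d(x)\in\R^K$, the spatial average of a local
potential. The maximum entropy microcanonical model draws $x$ uniformly among the
signals whose energy is within $\epsilon$ of an observed value $y$. Its entropy
tells how much freedom these constraints leave.

The classical approach to the limit $d\to\infty$ is due to Ruelle \cite{Ruelle}
and Lanford \cite{Lanford}, who build large configurations by juxtaposing small
ones. Kiessling \cite{Kiessling} discusses its extension to energy shells of zero
width for particle systems. For bounded lattice potentials, large deviation theory
also identifies the limit measures \cite{DSZ,Georgii}. Potentials used in signal
processing are unbounded, and a single site may then carry a fixed proportion of
the energy \cite{Chatterjee}.

Bruna and Mallat \cite[Theorem 3.1]{BM} treat unbounded potentials which are only
locally Lipschitz. Their proof, the only one we know of, has three parts. It first
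bounds a negative moment of the Jacobian, by an induction on random determinants.
It then builds regular points by doubling the domain, with a substitute for Sard's
theorem and a discussion of cases. Finally it obtains the entropy rate along dyadic
sizes with a varying width $\epsilon$, compares different dyadic sequences, and
studies continuity in $\epsilon$.

This paper shows that these steps can be avoided. Section \ref{modelsec} sets up
the models and the hypotheses. Section \ref{theosec} states the theorem, explains
the simplifications, and lists the corrections required by the original wording.
Appendix \ref{mainproof} contains the whole proof. It uses no result of \cite{BM}.
Its tools are the coarea formula, the theorems of Rademacher, Brouwer and
Prokhorov, and the separation of convex sets in $\R^K$.

\paragraph{Notation} The Euclidean norm is written $\|\cdot\|$, the Lebesgue
measure of a set $|\cdot|$, and the Hausdorff measure of dimension $L$ is
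$\Haus^L$. Distances between grid sites are measured in the maximum norm.
Translations are denoted by $T_\tau x(u)=x(u-\tau)$, and differential entropy by $H$.

\section{Microcanonical Models with Local Potentials}
\label{modelsec}

We work in the framework of \cite{BM}. Section \ref{energysec} defines the
microcanonical measures and Section \ref{hyposec} gives the hypotheses on the
potential.

\subsection{Energies and Microcanonical Sets}
\label{energysec}

A potential $U$ assigns a vector $Ux(u)\in\R^K$ to each $x\in\R^{\Z^\ell}$ and each
site $u\in\Z^\ell$. It commutes with translations and has range $\Delta$, meaning
that $Ux(u)$ is a function of the values of $x$ on $u+[-\Delta,\Delta]^\ell$. We
call it \emph{pointwise} if $Ux(u)$ is a function of $x(u)$ alone.

Throughout, $d=n^\ell$ and $\Lambda_d$ is the discrete torus of side $n$. A signal
$x\in\R^d$ on $\Lambda_d$ is identified with its periodic extension. The energy and
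the microcanonical set of center $y$ and width $\epsilon>0$ are
\[
\Phi_d(x)=d^{-1}\sum_{u\in\Lambda_d}Ux(u),\qquad
\OO=\{x\in\R^d:\ \|\Phi_d(x)-y\|\le\epsilon\}.
\]
The uniform probability measure $\mumi$ on $\OO$ has entropy $H(\mumi)=\log|\OO|$,
which we take to be $-\infty$ if $|\OO|=0$.

\subsection{Hypotheses on the Potential}
\label{hyposec}

The terms $Ux(u)$ which involve $x(0)$ are determined by the values of $x$ in the
window $\W=[-2\Delta,2\Delta]^\ell\cap\Z^\ell$. Hence
\[
JU(x)=\partial_{x(0)}\sum_{u\in[-\Delta,\Delta]^\ell}Ux(u)
\]
is a function on $\R^\W$. If $n>4\Delta$, the column of index $u$ of the Jacobian
matrix $J\Phi_d(x)$ is $d^{-1}JU(T_{-u}x)$. We use three hypotheses.
\begin{enumerate}[label=(\Alph*)]
\item The map $x\mapsto Ux(0)$ is locally Lipschitz.
\item For each compact $\mathcal C\subset\R^K$ there is a $C$ such that, for all
$d$, $\Phi_d(x)\in\mathcal C$ implies $\|x\|\le C\sqrt d$.
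\item For each $R>0$ there are $C,\eta>0$ such that, if $X$ is uniform in the
centered ball of radius $R$ of $\R^\W$, then
$\mathrm{Prob}(JU(X)\in\mathcal S)\le C|\mathcal S|^\eta$ for all measurable
$\mathcal S\subset\R^K$.
\end{enumerate}
By (A) and Rademacher's theorem, these derivatives exist almost everywhere. Let
$|J\Phi_d|=\det(J\Phi_d\,J\Phi_d^T)^{1/2}$. For $d\ge K$ the density of states,
called the change of variable metric in \cite{BM}, is
\[
\gamma_d(y)=\int_{\Phi_d^{-1}(y)}|J\Phi_d(x)|^{-1}\,d\Haus^{d-K}(x).
\]
Where the Jacobian is zero or undefined, the integrand is set to $+\infty$; any
positive value would do. Thus, as in \cite{BM}, $\gamma_d(y)>0$ if and only if
$\Haus^{d-K}(\Phi_d^{-1}(y))>0$.

\section{Entropy and Density of States}
\label{theosec}

Section \ref{statesec} states the theorem and describes its proof. Section
\ref{corrsec} compares the statement with the one printed in \cite{BM}.

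\subsection{Entropy Formula, Positivity and Entropy Rate}
\label{statesec}

The three parts below correspond to the three parts of \cite[Theorem 3.1]{BM}.

\begin{theorem}
\label{maintheo}
Let $U$ satisfy (A), (B) and (C).
\begin{enumerate}[label=(\roman*)]
\item If $n\ge K(4\Delta+1)$ then $\gamma_d$ is integrable on compact sets, hence
finite almost everywhere, and
\begin{equation}
\label{entropyformula}
H(\mumi)=\log\int_{\|z-y\|\le\epsilon}\gamma_d(z)\,dz .
\end{equation}
\item For each bounded $\mathcal C\subset\R^K$ there is a constant $c$ such that,
for all $d\ge K$ and all $y\in\mathcal C$,
\[
\gamma_d(y)=0\ \Longrightarrow\
\mathrm{dist}\big(y,\R^K\setminus\Phi_d(\R^d)\big)\le c\,d^{-1}\le c\,d^{-1/\ell}.
\]
\item Assume that $U$ is pointwise, or that $x\mapsto Ux(0)$ is H\"older of exponent
$\alpha<2/\ell$. Let $y=\Phi_{d_0}(\bar x)$ for some $d_0$ and $\bar x\in\R^{d_0}$.
For every $\epsilon>0$ the following limit exists, and
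\begin{equation}
\label{ratebound}
-\infty<\lim_{d\to\infty}d^{-1}H(\mumi)
\le\tfrac12\log\big(2\pi e\,b\,(1+\|y\|+\epsilon)\big),
\end{equation}
where $b$ depends only on $U$. In particular the limit is at most $\log\|y\|^2$
when $\|y\|$ is large.
\end{enumerate}
\end{theorem}

Appendix \ref{mainproof} proves the theorem. For part (i) we keep two ideas of
\cite{BM}, the coarea formula and the independence of Jacobian columns with
disjoint windows. The coarea formula holds for all nonnegative integrands, so no
moment of $|J\Phi_d|^{-1}$ has to be estimated. It is enough that the Jacobian has
full rank almost everywhere, and Fubini's theorem gives this.

For part (ii), one block with a Jacobian of full rank makes a whole signal regular,
as observed in \cite{BM}. The construction given there produces a regular signal on
a torus of about twice the side. We stay on the same torus. We start from a signal
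whose energy is slightly displaced from $y$, and bring it back by local
modifications, some of which insert a fixed regular block. A separating hyperplane
gives the direction of the displacement. This step adapts the classical fact that
local ground states minimize the mean energy, see Schrader \cite{Schrader} and
\cite[Appendix B]{EFS}. The constant $c$ comes from compactness and is not explicit.

For part (iii) we juxtapose blocks as in \cite{Ruelle,Lanford}, with the boundary
estimate of \cite{BM}. The difficulty is that boundary errors can push the energy
out of the ball of radius $\epsilon$. We reserve a small fraction of the torus for
perturbations of $\bar x$, which pull the energy towards the center of this ball.
The width $\epsilon$ then stays fixed, and one inequality compares a given size
with all much larger sizes.

With a better choice of blocks, the same construction needs no growth condition.

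\begin{proposition}
\label{nogrowth}
The conclusion of Theorem \ref{maintheo}(iii) holds for every potential of finite
range which satisfies (A) and (B).
\end{proposition}

Appendix \ref{nogrowthproof} derives it from the Markov extension of a stationary
marginal, studied by Schlijper and Pivato, see \cite{Pivato,GKLS}. Goldstein, Kuna,
Lebowitz and Speer \cite[Remark 3]{GKLS} note that this extension can be repeated
in a second direction whenever stationarity in that direction survives. On a torus
it always does. The proposition allows quadratic terms $|x\star h|^2$, which are
not globally H\"older.

\subsection{Comparison with the Original Statement}
\label{corrsec}

Part (iii) of \cite[Theorem 3.1]{BM} assumes either the H\"older condition or
``$\Delta=1$''. In its proof, the second condition means that juxtaposed blocks do
not interact, which is our pointwise case. Proposition \ref{nogrowth} covers the
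literal meaning as well. That $y$ is the energy of an observed signal $\bar x$ is
part of the definition of the model in \cite{BM}; otherwise $\OO$ may be empty.

Three other differences are corrections. First, (C) is printed for some $R$, but
the original proof of (i) uses it for arbitrary $R$, as we do. One value of $R$
suffices for our proof of (ii), and (iii) does not use (C). Second, the dependence
of $c$ on $y$ is not specified, although the shell in the original proof widens
with $\|y\|$. Third, the upper bound in (iii) is printed as $C\log\|y\|^2$ with a
universal $C$ and no restriction on $y$, whereas the original proof gives a bound
which depends on the constant in (B). The next proposition, proved in Appendix
\ref{counterproof}, shows that each correction is necessary.

\begin{proposition}
\label{counter}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If (C) is assumed for a single $R$, then (\ref{entropyformula}) may fail for
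every $d$.
\item There is a polynomial potential satisfying (A), (B) and (C) such that, for
infinitely many $d$, $\gamma_d$ vanishes at the center of a ball of radius $1/2$
contained in $\Phi_d(\R^d)$. Hence $c$ cannot be independent of $\mathcal C$.
\item For $Ux(u)=x(u)^2$ and $y=1$, the entropy rate exceeds $C\log\|y\|^2$ for
every $C$.
\end{enumerate}
\end{proposition}

\section{Conclusion}

The entropy formula of a microcanonical model rests on the rank of its Jacobian,
and its entropy rate on one comparison of volumes. Local modifications confine the
zeros of the density of states to a shell of width $O(d^{-1})$ on bounded sets of
energies. None of these properties requires a growth condition on the potential
beyond the coercivity (B). Our arguments concern volumes and do not address the
convergence of the measures $\mumi$, a question raised in \cite{BM}.

\appendix

\section{Proof of Theorem \ref{maintheo}}
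\label{mainproof}

We first record two consequences of (B): no $\Phi_d$ is onto $\R^K$, and there is
a $b$, depending only on $U$, such that
\begin{equation}
\label{coercive}
d^{-1}\|x\|^2\le b\,(1+\|\Phi_d(x)\|).
\end{equation}
Let $b=C^2$, where $C$ is given by (B) for the centered ball of radius
$2+\|\Phi_d(0)\|$, which does not depend on $d$. Given $x,x'\in\R^d$, fill a slab of
relative width $\theta$ in a large torus with $x$, and the rest with $x'$. As the
torus grows, the energy tends to $\theta\Phi_d(x)+(1-\theta)\Phi_d(x')$. If this
vector is interior to the ball, (B) gives $\theta d^{-1}\|x\|^2\le b$. Taking $x'=0$
and $\theta^{-1}=1+\|\Phi_d(x)\|$ proves (\ref{coercive}). If $\Phi_d$ were onto,
taking $\Phi_d(x')=-\Phi_d(x)$ and $\theta=1/2$ would give $\|x\|^2\le 2bd$ for all
$x\in\R^d$, which is absurd.

\subsection{Proof of part (i)}

Choose $K$ sites $u_1,\dots,u_K$ whose windows $u_k+\W$ are disjoint and lie in a
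cube of side $K(4\Delta+1)$. The corresponding columns of $J\Phi_d$ depend on
disjoint sets of variables. Once the first $k-1$ windows are fixed, their columns
span a proper subspace of $\R^K$. By (C), the $k$-th column lies in this subspace
only for a null set of values of its own window. Fubini's theorem shows that these
$K$ columns are linearly independent almost everywhere, so $|J\Phi_d|>0$ almost
everywhere.

For a locally Lipschitz map $\Phi_d$ and a Borel function $g:\R^d\to[0,\infty]$, the
coarea formula \cite[3.2.11--12]{Federer} and monotone convergence give
\[
\int_{\R^d}g\,|J\Phi_d|\,dx=\int_{\R^K}\int_{\Phi_d^{-1}(z)}g\,d\Haus^{d-K}\,dz,
\]
with $\infty\cdot0=0$. For a compact $\mathcal C$, take $g=|J\Phi_d|^{-1}$ on
$\Phi_d^{-1}(\mathcal C)$ and $g=0$ elsewhere:
\begin{equation}
\label{coarea}
\int_{\mathcal C}\gamma_d(z)\,dz=
\big|\{x:\ \Phi_d(x)\in\mathcal C,\ |J\Phi_d(x)|>0\}\big|.
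\end{equation}
The right side equals $|\Phi_d^{-1}(\mathcal C)|$, which is finite by (B). When
$\mathcal C$ is the ball of center $y$ and radius $\epsilon$, this is
(\ref{entropyformula}). \hfill$\square$

\subsection{Proof of part (ii)}

A \emph{patch} $p$ is a real function on a finite cube of $\Z^\ell$. If $\xi'$ is
obtained by writing $p$ over $\xi\in\R^{\Z^\ell}$, we set
\[
\delta_p(\xi)=\sum_{u\in\Z^\ell}\big(U\xi'(u)-U\xi(u)\big).
\]
This is a continuous function of finitely many values of $\xi$. On a large torus it
is the resulting change of $d\,\Phi_d$, and the changes due to patches more than
$2\Delta$ apart add up.

\begin{lemma}
\label{patchlemma}
There are a patch $p_0$ and a $\rho>0$ such that, whenever $x\in\R^d$ contains a copy
of $p_0$:
\begin{enumerate}[label=(\alph*)]
\item any vector of norm at most $\rho$ can be added to $d\,\Phi_d(x)$ by modifying
this copy;
\item $\gamma_d(\Phi_d(x))>0$.
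\end{enumerate}
\end{lemma}

Let $\nu_x$ be the law on $\R^{\Z^\ell}$ of a uniformly random translate of
$x\in\R^d$. Given $y$, let $\M$ be the set of weak limits of measures $\nu_x$ along
sequences with $d\to\infty$ and $\Phi_d(x)\to y$. By (\ref{coercive}) the second
moments of all coordinates are uniformly bounded. Prokhorov's theorem shows that
every such sequence has a convergent subsequence, and that $\M$, which is closed by
a diagonal argument, is compact. Its elements are stationary. For $\mu\in\M$, let
$\mathcal D_\mu$ be the convex cone generated by the vectors $\delta_p(\xi)$, for all
patches $p$ and all $\xi\in\operatorname{supp}\mu$.

\begin{lemma}
\label{directionlemma}
There is a $v\in\R^K$ which is interior to $\mathcal D_\mu$ for every $\mu\in\M$.
\end{lemma}

We deduce (ii) from the two lemmas and prove them afterwards. If (ii) fails, there
is a sequence of sizes $d$ and points $y_d\to y$ such that $\gamma_d(y_d)=0$ and
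$\Phi_d(\R^d)$ contains the ball of center $y_d$ and radius $c_d/d$, with
$c_d\to\infty$. Since no $\Phi_d$ is onto, $d\to\infty$. Take $v$ from Lemma
\ref{directionlemma} and let $t_d=\min(c_d,d)^{1/2}$. For large $d$ there is an
$x_d\in\R^d$ with
\[
d\,\Phi_d(x_d)=d\,y_d-t_d\,v .
\]
Along a subsequence, $\nu_{x_d}$ converges to some $\mu\in\M$. Pick
$\xi_0\in\operatorname{supp}\mu$. For a small $a_0>0$ the vector
$v-a_0\delta_{p_0}(\xi_0)$ is still in $\mathcal D_\mu$, so
\[
v=\sum_{j=0}^N a_j\,\delta_{p_j}(\xi_j),\qquad a_j>0,\quad
\xi_j\in\operatorname{supp}\mu .
\]

Define $\beta$ by $\beta\sum_ja_j=a_0\rho/2$. The open set where
$\|\delta_{p_j}-\delta_{p_j}(\xi_j)\|<\beta$ has positive $\mu$-measure, so for large
$d$ it contains $T_{-u}x_d$ for at least a fixed positive fraction of the sites $u$.
Since $t_d=o(d)$, we can select greedily $\lfloor a_jt_d\rfloor$ of these sites for
each $j$ and write $p_j$ at each of them, keeping all patches more than $2\Delta$
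apart. For large $d$ the resulting signal $x'_d$ satisfies
\[
\|d\,\Phi_d(x'_d)-d\,y_d\|\le a_0t_d\,\rho/2+O(1)\le(\lfloor a_0t_d\rfloor-1)\,\rho .
\]
By Lemma \ref{patchlemma}(a), we can cancel this error by sharing it among all the
inserted copies of $p_0$ but one. We obtain a signal of energy $y_d$ with an intact
copy of $p_0$. Lemma \ref{patchlemma}(b) gives $\gamma_d(y_d)>0$, a contradiction.
\hfill$\square$

\begin{proof}[Proof of Lemma \ref{patchlemma}]
This is the fixed point proof of the implicit function theorem, as in \cite{Halkin}.
Take a point of differentiability where the $K$ columns of part (i) are independent,
and let $p_0$ be its restriction to the cube containing their windows. Adding
$s\in\R^K$ to the values at $u_1,\dots,u_K$ in a copy of $p_0$ changes $d\,\Phi_d$ by
a vector $F(s)$ which does not depend on the rest of the signal. We have
$F(s)=As+o(\|s\|)$ with $A$ invertible. Choose $\tau>0$ such that
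$\|s-A^{-1}F(s)\|\le\tau/2$ on the ball $\|s\|\le\tau$, and let
$\rho=\tau/(2\|A^{-1}\|)$. If $G$ is continuous and $\|G-F\|\le\rho$ on this ball,
then $s\mapsto s-A^{-1}G(s)$ maps the ball to itself. By Brouwer's theorem $G$ has a
zero.

Taking $G=F-z$ with $\|z\|\le\rho$ proves (a). For (b), take
$G(s)=d\,\Phi_d(x+w+s)-d\,\Phi_d(x)$, where $w$ is any sufficiently small
perturbation of the other $d-K$ coordinates. It follows that the projection of the
level set of $x$ onto these coordinates contains a ball. Projections do not increase
$\Haus^{d-K}$, so this level set has positive measure.
\end{proof}

\begin{proof}[Proof of Lemma \ref{directionlemma}]
Call $\mu$ a \emph{ground state} for $\lambda\in\R^K$ if
$\lb\lambda,\delta_p\rb\ge0$ on $\operatorname{supp}\mu$ for all patches $p$. This
condition is closed in $(\lambda,\mu)$, because if $\mu_i\to\mu$ then each point of
$\operatorname{supp}\mu$ is a limit of points of $\operatorname{supp}\mu_i$. The set
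$\mathcal N$ of unit vectors having a ground state in $\M$ is thus compact. It
suffices to show that $0$ is not in its convex hull. Indeed, some $v$ then satisfies
$\lb\lambda,v\rb>0$ for all $\lambda\in\mathcal N$. If $v$ were not interior to
$\mathcal D_\mu$, separation would give a unit $\lambda$ with $\lb\lambda,v\rb\le0$
and $\lb\lambda,\cdot\rb\ge0$ on $\mathcal D_\mu$, hence $\lambda\in\mathcal N$, which
is impossible.

Suppose then that $\sum_j\lambda_j=0$ for finitely many nonzero $\lambda_j$, with
ground states $\mu_j\in\M$. Fix $\xi\in\operatorname{supp}\mu_j$. Set it to zero on
$[-4\Delta,4\Delta]^\ell$ and then write a patch $p$ on $\W$. The total change is
$\delta_p(0)$ plus a vector independent of $p$. Hence $\lb\lambda_j,\delta_p(0)\rb$
is bounded below over all patches on $\W$. These functions sum to zero over $j$, so
each is also bounded above. Changing one value of any signal changes its total energy
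by $\delta_{p'}(0)-\delta_p(0)$, where $p$ and $p'$ are the old and new windows around
that site. All such changes therefore have bounded inner products with $\lambda_j$.

We now redistribute the energy among the sites by Shapley's rule \cite{Shapley}.
Starting from the zero signal, switch on the values of $x$ in a uniformly random
order. Let $Vx(u)$ be $\Phi_d(0)$ plus the expected change of $d\,\Phi_d$ when $x(u)$
is switched on. Only the values and the order within $u+\W$ matter, so $V$ is a
continuous potential of range $2\Delta$, the same for all $n>4\Delta$. The changes
telescope, so $V$ defines the same energies $\Phi_d$ as $U$ for these $n$, and hence
the same $\delta_p$. Moreover $\lb\lambda_j,V\rb$ is bounded, so weak convergence
gives $\int\lb\lambda_j,V\xi(u)\rb\,d\mu_j(\xi)=\lb\lambda_j,y\rb$.

Fix any $x\in\R^d$ with $n\ge K(4\Delta+1)$, and let $p$ be the restriction of its
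periodic extension to a cube of side $k$. Computing $\delta_p$ with $V$, we get
\[
0\le\int\lb\lambda_j,\delta_p\rb\,d\mu_j
=k^\ell\,\lb\lambda_j,\Phi_d(x)-y\rb+O(k^{\ell-1}).
\]
Letting $k\to\infty$ shows that the numbers $\lb\lambda_j,\Phi_d(x)-y\rb$ are
nonnegative. Their sum is zero, so they all vanish. Thus $\Phi_d$ takes its values in
a hyperplane, whereas $J\Phi_d$ has rank $K$ somewhere.
\end{proof}

\subsection{Proof of part (iii)}
\label{rateproof}

Let $h_n=n^{-\ell}\log|\Omega_{n^\ell,\epsilon}|$. A ball of radius $\sqrt{sd}$ in
$\R^d$ has volume at most $(2\pi es)^{d/2}$, so (\ref{coercive}) bounds every $h_n$ by
the right side of (\ref{ratebound}).

Choose $\kappa>0$ such that changing all values of the periodic signal $\bar x$ by at
most $\kappa$ changes each $U\bar x(u)$ by at most $\epsilon/2$. Fix
$\theta\in(0,1]$ and an integer $m$. In the torus of side $n\to\infty$, take a
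rectangular box made of cubes of side $m$, which covers a fraction $1-\theta+o(1)$ of
the sites. Fill each cube with an arbitrary element of $\Omega_{m^\ell,\epsilon}$, and
each remaining site $u$ with an arbitrary value in $[\bar x(u),\bar x(u)+\kappa]$.

In each cube, the potential of the resulting signal $x$ agrees with that of the
periodized cube, except on a fraction $O(1/m)$ of the sites. All values of $x$ are
$O(m^{\ell/2})$ by (B), so the discrepancy at these sites is $O(m^{\alpha\ell/2})$ in
the H\"older case. It is zero in the pointwise case. Outside the box, $Ux(u)$ is
within $\epsilon/2$ of $U\bar x(u)$, except at $O(n^{\ell-1})$ sites where it is
bounded independently of $n$. Since $U\bar x$ is periodic with mean $y$,
\[
\|\Phi_d(x)-y\|\le(1-\theta)\,\epsilon+\theta\,\epsilon/2
+O(m^{\alpha\ell/2-1})+o(1)
\]
uniformly over all fillings, and the third term is absent in the pointwise case. If
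$m$ is large enough in terms of $\theta$, all these signals belong to $\OO$ for large
$n$. They form a product set, whose volume gives
\begin{equation}
\label{fekete}
\liminf_{n\to\infty}h_n\ge(1-\theta)\,h_m+\theta\log\kappa .
\end{equation}
For $\theta=1$ no cube is used, and we get $\liminf h_n\ge\log\kappa>-\infty$. Taking
the upper limit in $m$ in (\ref{fekete}) and then letting $\theta\to0$ gives
$\liminf h_n\ge\limsup h_m$. \hfill$\square$

\section{Proof of Proposition \ref{nogrowth}}
\label{nogrowthproof}

The upper bound on $h_n$ and the case $\theta=1$ in Appendix \ref{rateproof} use only
(A) and (B), so it remains to prove convergence. Rescaling the signals adds a constant
to all $h_n$. We may thus assume that $\|x\|^2\le d/(2\pi e)$ on every $\OO$. Let
$r=2\Delta$, take $m>r$ with $h_m>-\infty$, and let $X$ be uniform on
$\Omega_{m^\ell,\epsilon}$. This field is bounded and stationary, and
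$\E X(u)^2\le1/(2\pi e)$. By the Gaussian bound and subadditivity, every family of its
coordinates has nonpositive entropy.

For each $k>r$ we construct a field $Y$ on the cube of side $k$, which has the same
law as $X$ on each subcube of side $r+1$ and satisfies
\begin{equation}
\label{unroll}
k^{-\ell}H(Y)\ge(m-r)^{-\ell}H(X).
\end{equation}
Cut $X$ into slices $L_1,\dots,L_m$ along one direction, and let
$\sigma=H(L_{r+1}\,|\,L_1,\dots,L_r)$. Since conditioning reduces entropy, the chain
rule and stationarity give
\[
r\sigma\le H(L_1,\dots,L_r)\le0,\qquad H(X)\le(m-r)\,\sigma .
\]
All these entropies are finite, because $X$ is bounded and $H(X)>-\infty$. Replace $X$
by the stationary Markov chain of order $r$ and length $k$ in which any $r+1$
consecutive slices have the law of $(L_1,\dots,L_{r+1})$. Its entropy is
\[
H(L_1,\dots,L_r)+(k-r)\,\sigma\ \ge\ k\sigma\ \ge\ \frac{k}{m-r}\,H(X).
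\]
The laws on cubes of side $r+1$ are unchanged. The chain is invariant under the cyclic
translations in the remaining periodic directions, since the law of
$(L_1,\dots,L_{r+1})$ is invariant and determines it. We can therefore repeat the
operation in each direction, which proves (\ref{unroll}).

Now run the construction of Appendix \ref{rateproof} with cubes of side $k$. Fill them
with independent copies of $Y$, and the other sites with independent uniform values in
$[\bar x(u),\bar x(u)+\kappa]$. The resulting field $Z$ is bounded by a constant $M$
independent of $k$ and $n$. Inside a cube and away from its faces,
$\E\,UZ(u)=\E\,\Phi_{m^\ell}(X)$ is within $\epsilon$ of $y$. Hence
\[
\|\E\,\Phi_d(Z)-y\|\le(1-\theta/2)\,\epsilon+O(1/k)+o(1).
\]
Fix $k$ so that the term $O(1/k)$ is below $\theta\epsilon/4$. The vectors $UZ(u)$ are
bounded, and independent at distances larger than $k+r$, so $\Phi_d(Z)$ has variance
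$O(1/d)$. It follows that $q=\mathrm{Prob}(Z\in\OO)$ tends to $1$. Conditioning on
whether this event occurs gives
\[
H(Z)\le\log2+q\log|\OO|+(1-q)\,d\log(2M).
\]
Entropy is additive over the independent pieces of $Z$, so (\ref{unroll}) yields
\[
\liminf_{n\to\infty}h_n\ge(1-\theta)\Big(\frac m{m-r}\Big)^\ell h_m+\theta\log\kappa .
\]
We conclude as we did from (\ref{fekete}). \hfill$\square$

\section{Proof of Proposition \ref{counter}}
\label{counterproof}

(i) Let $Ux(u)=\min(x(u)^2,1)+\max(x(u)^2-4,0)$. It satisfies (A), (B), and (C) for
$R=1$. For $y=1$, the set $\OO$ contains the cube $(1,2)^d$, on which the Jacobian
vanishes. By (\ref{coarea}), the integral in (\ref{entropyformula}) is strictly
smaller than $|\OO|$.

\medskip\noindent
(ii) Let $\ell=1$, $K=3$, write $x_u=x(u)$, and set
\[
Ux(u)=\big(x_u^2,\ (x_{u+1}-x_u)^2,\ x_u(x_{u+1}-x_{u-1})^2\big).
\]
Hypotheses (A) and (B) are clear, and
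\[
JU(x)=\big(2x_0,\ 4x_0-2x_1-2x_{-1},\
(x_1-x_{-1})^2+2x_{-1}(x_0-x_{-2})+2x_1(x_0-x_2)\big).
\]
For fixed $x_{-2}$ and $x_{-1}$, this map is triangular in $(x_0,x_1,x_2)$, injective
where $x_1\ne0$, and has Jacobian determinant $8x_1$. Separating the cases
$|x_1|\le\tau$ and $|x_1|>\tau$ bounds the probability in (C) by
$C_R(\tau+|\mathcal S|/\tau)$ for every $\tau>0$. So (C) holds with $\eta=1/2$.

Let $d\ge8$ be a multiple of $4$ and $y=(d^2,1,0)$. If $\Phi_d(x)=y$, then
$\max_u|x_u|\ge d$, and $\sum_u|x_{u+1}-x_u|\le d$ by the Cauchy--Schwarz inequality.
The oscillation of $x$ around the circle is at most $d/2$, so $x$ does not vanish and
has constant sign. The third constraint then forces $x_{u+1}=x_{u-1}$ for all $u$. The
level set lies in a plane, so $\gamma_d(y)=0$.

On the other hand, the signal $x_u=a+s(-1)^u+t\cos(\pi u/2)$ has energy
\[
\big(a^2+s^2+t^2/2,\ \ 4s^2+t^2,\ \ 2t^2(a-s)\big).
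\]
Given $z$ with $\|z-y\|\le1/2$, let $t$ go from $0$ to $\sqrt{z_2}$, and choose
$a,s\ge0$ so that the first two coordinates equal $z_1$ and $z_2$. The third varies
continuously from $0$ to $2z_2a\ge1$, and replacing $x$ by $-x$ reverses its sign. It
therefore takes the value $z_3$, so $z\in\Phi_d(\R^d)$.

\medskip\noindent
(iii) Here $\OO=\{x:\ 1-\epsilon\le d^{-1}\|x\|^2\le1+\epsilon\}$. By Stirling's formula
its entropy rate is $\frac12\log(2\pi e(1+\epsilon))>0$, whereas $\log\|y\|^2=0$.
\hfill$\square$

\end{document}
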